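\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Xh}{X_{\mathrm h}}
\newcommand{\ko}{k_{\mathrm{out}}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\thmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\begin{frontmatter}

\title{Turing completeness\\ of constrained primal-dual dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that the primal-dual dynamics of a strongly concave quadratic program can carry out an arbitrary computation while converging to the optimizer. We construct one program, with integer data and linearly independent constraints, for which three questions about the solution from a rational initial condition are undecidable: whether it stops switching modes, whether it ever violates a fixed linear inequality, and whether it converges at a fixed exponential rate. The solutions involved visit only two modes of the associated hybrid automaton, and each computation is carried out by an open ball of initial conditions. The proof simulates a counter machine through repeated grazing contacts of a single multiplier with zero.
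\end{abstract}

\end{frontmatter}

\section{Introduction}

The primal-dual dynamics of Arrow, Hurwicz, and Uzawa~\cite{AHU} solves a concave program by following the gradient of the Lagrangian, with a projection that keeps the multipliers nonnegative. The projection turns on and off along a solution, and Feijer and Paganini~\cite{FP} accordingly modeled the dynamics as a hybrid automaton. Cherukuri, Mallada, and Cort\'es~\cite{CMC} observed that this automaton is discontinuous at solutions that graze the boundary, and they proved convergence by an argument that avoids the modes. Later work has produced strict Lyapunov functions~\cite{CMLC}, descriptions of the limit sets~\cite{HL}, and exponential rates for several variants~\cite{QL,YLM}.

These results do not say what the automaton does on the way to the optimizer. This matters when the dynamics controls a network. One then wants to know whether a limit is exceeded during the transient, and whether the switching ends so that a single linear model applies afterwards. Quadratic programs give reason for optimism. Each mode is linear, the distance between two solutions never increases, and for another continuous-time method the number of active-set changes is finite~\cite{LOD}.

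We prove that no algorithm answers these questions, even for one fixed strongly concave quadratic program. To each input of a universal machine we associate a ball of initial conditions. If the machine halts, every solution from the ball enters a fixed half-space, stops switching, and converges as $O(e^{-ct})$. Otherwise, every such solution avoids the half-space, switches forever, and converges at the exact order $te^{-ct}$. Only one multiplier ever vanishes, so only two modes occur, as in the example of~\cite{CMC}. It follows that the time of the last switch has no computable bound and that no checkable family of safety certificates is complete.

Undecidability is known for piecewise-linear maps~\cite{KCG,SS}, piecewise-constant vector fields~\cite{AMP}, automata with stopwatches~\cite{HKPV}, polynomial differential equations~\cite{GCB}, and learning dynamics in general games~\cite{AFP}. The closest result is due to Gamarnik and Katz~\cite{GK}, who simulate counter machines by oblique reflection on the faces of an orthant. These constructions rely on the freedom to choose many regions, resets, nonlinearities, or reflection directions. Here the only nonlinearity in use is orthogonal projection at one hyperplane, and the linear part must come from a Lagrangian. For two linear pieces in discrete time, stability is NP-hard~\cite{BT}. For one linear mode in continuous time, reaching a hyperplane is tied to open problems in number theory~\cite{COW}. We know of no earlier undecidability result for primal-dual dynamics, or for continuous-time systems with two linear modes and no inputs or resets.

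Our approach starts from the fact that a grazing contact acts on nearby solutions, to first order, as a piecewise-linear map. This is the grazing-sliding normal form of~\cite{dBKN}, whose richness in high dimension is studied in~\cite{GJ}. We arrange many such contacts in each period of an oscillation and let each act as one node of a network. The main difficulty is that the normal form is only approximate, while the computation must stay correct forever. We design the contacts to amplify the oscillation relative to its natural decay. They then become shorter with time, and the only error that accumulates is common to all nodes, so the network can measure and subtract it. The passage to a quadratic program uses the classical symmetric realization of a reciprocal system, see~\cite{W}.

Section~\ref{sec:prelim} collects background material. Section~\ref{sec:problem} formulates the three questions and illustrates the contact mechanism. Section~\ref{sec:main} contains the construction and the main theorem, and Section~\ref{sec:concl} lists some open problems.

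\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The Euclidean and maximum norms are $\norm{\cdot}$ and $\norm{\cdot}_\infty$, and $e_1$ is the first coordinate vector in any dimension. For $b\ge0$, we set $[a]_b^+=a$ if $b>0$ and $[a]_b^+=\max\{0,a\}$ if $b=0$. This operation acts on vectors componentwise, as do inequalities. A ball is \emph{rational} if its center and radius are.

\subsection{Piecewise-linear functions and trigonometric polynomials}\label{sec:pl}

We call a function \emph{piecewise-linear} if it is built from rational affine functions by finitely many rational linear combinations, maxima, and minima. Every such function is a difference of two maxima of rational affine functions. This follows by induction from
\[
\max\{f_1-f_2,\,g_1-g_2\}=\max\{f_1+g_2,\,g_1+f_2\}-(f_2+g_2).
\]
If $\vartheta$ is piecewise-linear, multiplying its constant terms by a new variable $U$ gives a piecewise-linear function of $(U,Z)$ that equals $U\vartheta(Z/U)$ for $U>0$.

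A \emph{rational trigonometric polynomial} is a finite rational combination of the functions $\cos lt$ and $\sin lt$, with $l$ an integer. An angle is \emph{Pythagorean} if its sine and cosine are rational. These angles form a dense subgroup of $\R$. At finitely many Pythagorean angles, distinct modulo $2\pi$, a rational trigonometric polynomial can be given any rational values of its derivatives of orders $0$ to $3$. Indeed, this Hermite interpolation problem is a linear system with rational coefficients, and it is solvable when the degree is large.

\subsection{Counter machines}

A \emph{counter machine} has finitely many control states and finitely many counters with values in $\mathbb Z_{\ge0}$. In each step it changes its control state and adds $-1$, $0$, or $1$ to each counter. The step depends only on the control state and on which counters are zero. The input $\omega$ is the initial value of the first counter, and the other counters start at zero. Once the \emph{halting} state is reached, the configuration stays fixed. There is a machine, which we call \emph{universal}, whose set of nonhalting inputs is not recursively enumerable~\cite{M}.

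\section{Problem statement}\label{sec:problem}

Consider the quadratic program on $\R^n$
\begin{equation}\label{eq:qp}
\text{maximize}\quad q^\top x-\tfrac12x^\top Qx,\qquad\text{subject to}\quad Ax\le0,
\end{equation}
where $Q$ is symmetric positive definite and $A\in\R^{m\times n}$ has full row rank. Slater's condition holds, and there is a unique primal-dual optimizer $z_*=(x_*,\lambda_*)$. The primal-dual dynamics for $z=(x,\lambda)$ is
\begin{equation}\label{eq:pd}
\dot x=q-Qx-A^\top\lambda,\qquad\dot\lambda=[Ax]_\lambda^+ .
\end{equation}
By~\cite[Lemma 4.3 and Theorem 4.5]{CMC}, each point of $\R^n\times\R^m_{\ge0}$ is the initial value of a unique Caratheodory solution. This solution satisfies $\norm{z(t)-z_*}\le\norm{z(0)-z_*}$ for all $t\ge0$ and converges to $z_*$.

The \emph{mode} at time $t$ is the set of indices $i$ at which the projection is active, that is, $\lambda_i(t)=0$ and $(Ax(t))_i<0$. We fix the program, a vector $a$, and a number $c>0$, and ask the following about a given initial condition.
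\begin{itemize}
\item[(Q1)] Is the mode eventually constant?
\item[(Q2)] Is $a^\top x(t)>0$ for some $t\ge0$?
\item[(Q3)] Is $\norm{z(t)-z_*}=O(e^{-ct})$?
\end{itemize}
The next example is a local model of the grazing solution in~\cite[Example 3.1]{CMC}. It shows the operation with which we compute.

\begin{example}\thmtitle{A grazing contact evaluates a maximum}
{\rm Let $\dot\lambda=[2\Sigma t]_\lambda^+$ on $[-1,1]$, with $\lambda(-1)=\Sigma-p$ and $\Sigma>|p|$. Without the projection, the solution would be $\Sigma t^2-p$. If $p\le0$, the projection never acts. If $p>0$, it acts during an interval of length $\sqrt{p/\Sigma}$. In both cases, the total amount that it adds to $\lambda$ is $\max\{0,p\}$. For large curvature $\Sigma$, this amount is delivered almost as an impulse at $t=0$.}\hfill$\bullet$
\end{example}

\section{Simulation of counter machines by primal-dual dynamics}\label{sec:main}

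Fix a counter machine $\MM$. We first simulate it by variables that can only increase, and then by a network of maxima. Next we encode the network in one periodic function and realize that function by a quadratic program. Finally, we show that the contacts of~\eqref{eq:pd} execute the network.

A \emph{guarded system} has finitely many real variables $X_i$, each with a piecewise-linear \emph{guard} $G_i(X)$. In each step of a \emph{run}, all variables increase simultaneously by amounts in $[0,1]$. The increment of $X_i$ must be zero if $G_i(X)\le0$ and at least $1/4$ if $G_i(X)\ge1$. It is otherwise arbitrary.

\begin{lemma}\thmtitle{Guarded systems simulate counter machines}\label{le:guard}
There is a guarded system with a variable $\Xh$ such that, from each input $\omega$, one can compute a nonnegative rational initial state with $\Xh=0$ from which every run has the following properties.
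\begin{enumerate}
\item If $\Xh>0$ after $j$ steps, then $\MM$ halts on $\omega$ within $j$ steps.
\item If $\MM$ halts on $\omega$, then eventually $\Xh\ge1$.
\item Once $\Xh\ge1$, it increases by at least $1/4$ in every step.
\end{enumerate}
\end{lemma}

\begin{proof}
Encode a configuration by an integer vector with one entry for each control state ($2$ for the current state and $1$ for the others) and one for each counter (its value plus one). Let $s_0,s_1,\dots$ encode the computation on $\omega$. The entries of $s_{j+1}-s_j$ lie in $\{-1,0,1\}$ and depend only on which entries of $s_j$ exceed $1$. The function $r\mapsto\min\{1,\max\{0,2r-5/2\}\}$ reads this bit from any number within $1/4$ of the entry. Any integer function of finitely many bits has a piecewise-linear extension. Hence there is a piecewise-linear map $\vartheta$, independent of $\omega$, with $\vartheta(s)=s_{j+1}-s_j$ whenever $\norm{s-s_j}_\infty\le1/4$.

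For $Y=(W,U,Z)$, with $W$ and $U$ scalar, define the piecewise-linear map
\[
\Psi(Y)=\big(16W,\;4U,\;4Z+4U\vartheta(Z/U)\big).
\]
Let $U_0=10(\norm{s_0}_\infty+1)$ and $Y_0=(U_0^2,U_0,U_0s_0)$. Consider any sequence with
\begin{equation}\label{eq:pseudo}
\norm{Y_{j+1}-\Psi(Y_j)}_\infty\le1 .
\end{equation}
Then $|4^{-j}U_j-U_0|\le1/3$ and $|16^{-j}W_j-W_0|\le1$. Put $E_j=Z_j-U_js_j$. As long as $\norm{E_j}_\infty\le U_j/4$, the last block of $\Psi(Y_j)$ equals $4(U_js_{j+1}+E_j)$, so
\[
\norm{E_{j+1}}_\infty\le4\norm{E_j}_\infty+1+\norm{s_{j+1}}_\infty .
\]
Since $\norm{s_j}_\infty\le\norm{s_0}_\infty+j$, induction gives
\[
\norm{E_j}_\infty\le4^j\sum_{l\ge1}4^{-l}(1+\norm{s_0}_\infty+l)\le4^jU_0/10\le U_j/8 .
\]
These bounds imply that every entry of $\Psi(Y_j)-Y_j$ is at least $1$, so $Y_j$ is nondecreasing, and that every entry of $\Psi(Y_j)$ is at most $16W_j$. Let $\ell(Y)$ be the entry of $Z$ for the halting state minus $3U/2$. Then $\ell(Y_j)\ge1$ if $s_j$ is halting, and $\ell(Y_j)<0$ otherwise.

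The guarded system consists of a timer $X_0$ with guard $1$, the variable $\Xh$, and three banks $Y^0,Y^1,Y^2$, with superscripts taken modulo $3$. Write $\theta=X_0/1000$. The guards of $Y_i^{j+2}$ and $\Xh$ are, respectively,
\[
\min\{\theta-W^j,\;W^{j+1}-\theta,\;\Psi_i(Y^{j+1})-Y_i^{j+2}\},
\qquad
\max\{\Xh,\;\min_j\ell(Y^j)\}.
\]
Initially $\theta=W_0$, and the banks hold $Y_0$, $Y_1=\Psi(Y_0)$, and $0$.

Phase $j$ consists of the steps that begin with $W_j\le\theta<W_{j+1}$. Suppose that at its start banks $j$, $j+1$, and $j+2$ hold $Y_j$, $Y_{j+1}$, and $Y_{j-1}$, where $Y_{-1}=0$. The guards of the first two banks are nonpositive throughout the phase, so these banks stay fixed. Each variable of the third bank starts below its goal $\Psi_i(Y_{j+1})$ and cannot exceed it by more than $1$. There are at least $500W_{j+1}$ steps with $W_j+1\le\theta\le W_{j+1}-1$. In each of them, the variable gains at least $1/4$ unless it is already within $1$ of its goal. The goal is at most $16W_{j+1}$. Thus the phase ends with the third bank holding a vector $Y_{j+2}$ that satisfies~\eqref{eq:pseudo}, and the induction continues.

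If $\Xh$ first increases in phase $j$, then $\ell(Y_j)>0$. Every phase is nonempty, so (i) follows. If $\MM$ halts, the guard of $\Xh$ is at least $1$ at the start of every sufficiently late phase, which gives (ii). Property (iii) is immediate from the guard. \qed
\end{proof}

A \emph{ratchet network} has $N$ nodes with values $P_1,\dots,P_N$. It is specified by $b\in\Q^N$ and a matrix $K\in\Q^{N\times N}$ with unit diagonal, or equivalently by the affine forms
\[
\phi_i(P)=b_i-\sum_{j\ne i}K_{ij}P_j .
\]
The nodes are updated one at a time in the cyclic order $1,\dots,N$, and each pass is a \emph{sweep}. The $l$th update, applied to node $i$, is
\[
P_i\leftarrow\max\{P_i,\;\phi_i(P)+\mu_l\}.
\]
We call $\phi_i(P)+\mu_l$ the \emph{target}. The updates form an \emph{$\eps$-run} if $|\mu_l-\mu_{l-1}|\le\eps$ for all $l\ge1$, where $\mu_0=0$. The errors $\mu_l$ may therefore be unbounded. For $\rho>0$, let
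\[
\PP_\rho=\Big\{P\ge0:\ \min\{P_1,P_2,P_3\}\ge\rho\sum_jP_j\Big\}.
\]

\begin{lemma}\thmtitle{Ratchet networks simulate counter machines}\label{le:ratchet}
There are constants $\eps,\rho\in(0,1)$ and $\Delta\ge1$, and a ratchet network with $K_{N,N-1}=1$ and with nodes named $T=P_2$, $\Xh$, $H=P_{N-1}$, and $D=P_N$, for which the following holds. From $\omega$ and an integer $L$ one can compute $P^0\in\Q^N_{\ge0}$ with $\sum_jP_j^0\ge L$. In any $\eps$-run from $P^0$, let $J\le\infty$ be the first sweep in which $H$ increases.
\begin{enumerate}
\item Through sweep $J+3$, every increment is at most $\Delta$ and $P\in\PP_\rho$. Through sweep $J$, the node $T$ gains at least $1/2$ per sweep.
\item If $\MM$ does not halt on $\omega$, then $J=\infty$ and $\Xh$ remains zero.
\item If $\MM$ halts on $\omega$, then $J<\infty$ and $\MM$ halts within $J$ steps. At the end of sweep $J$ we have $\Xh>T/10$. No node other than $H$ and $D$ increases in sweeps $J+2$ and $J+3$.
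\end{enumerate}
\end{lemma}

\begin{proof}
We introduce the nodes in their order of update and give each a \emph{nominal} form. The actual form is obtained by adding $T-S$ for every node after the third, and by adding $-H$ for every node except $H$. Here $S=P_3$, and $H=D=0$ initially. Nodes other than $H$ and $D$ are called \emph{ordinary}. We first consider sweeps $1,\dots,J$, in which the ordinary nodes see $H=0$. Constants in $O(\eps)$ depend only on $\MM$, and we take $\eps$ small accordingly.

\emph{Clock.} The first four nodes are $S',T,S,T'$, with nominal forms
\[
T',\qquad 2T'-S'+1,\qquad T,\qquad T .
\]
Initially $T=S=T'=T_0$ and $S'=T_0-1$, for an integer $T_0\ge\max\{L,10\}$. By induction, each of these nodes attains its target in every sweep and gains $1+O(\eps)$. After the third update of a sweep, $T-S$ is the negative of the error in that update. Every later target in the sweep therefore equals its nominal form up to $N\eps$.

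\emph{Registers.} Take the guarded system of Lemma~\ref{le:guard}, and write each function $\min\{1,G_i\}$ as a difference of two maxima of affine functions. For each such maximum $g(X)=\max_lg_l(X)$, introduce nodes $R_l$ and put $R=\sum_lR_l-M_0T$. The integer $M_0$ is chosen so that $M_0-1$ bounds the change of $g$ when each $X_i$ changes by at most $1$. The nominal form of $R_l$ is
\[
g_l(X)+M_0T-\sum_{l'\ne l}R_{l'} ,
\]
so its update replaces $R$ by $\max\{R,g_l(X)+O(\eps)\}$. Initialize these nodes so that $R=g(X)$. In each sweep, the update of $T$ lowers $R$ below the current value of $g(X)$. The updates of the $R_l$ then restore $R=g(X)+O(\eps)$, with increments at most $2M_0+1$.

\emph{Variables.} Next come nodes $X_i'$ with nominal forms $X_i$, and then nodes $X_i$ with nominal forms $X_i'+R_i^+-R_i^--1/2$. Here $R_i^\pm$ are the two registers for $\min\{1,G_i\}$. Both groups start at the initial state of Lemma~\ref{le:guard}. Since $X_i$ never decreases, $X_i'=X_i+O(\eps)$ after each update of $X_i'$. The increment of $X_i$ is thus
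\[
\max\big\{0,\;\min\{1,G_i(X)\}-\tfrac12+O(\eps)\big\},
\]
with $X$ evaluated at the start of the sweep. This is at most $1$, as the registers require. Each sweep therefore performs one step of a run of the guarded system. We take $T_0$ to be at least a large fixed multiple of $1+\norm{X(0)}_\infty$. Then $P^0$ can be chosen nonnegative, with $\sum_jP^0_j$ at most a fixed multiple of $T_0$.

\emph{Shutdown.} The nominal forms of $H$ and $D$ are $(D-1)/100$ and $M(\Xh-T/10)$, where $M$ is a large integer. Let $H_j$, $D_j$, and $d_j$ be the values of $H$, $D$, and $\Xh-T/10$ after sweep $j$. For $j\le J$,
\begin{align*}
H_j&=\max\{H_{j-1},\;(D_{j-1}-1)/100+O(\eps)\},\\
D_j&=\max\{D_{j-1},\;Md_j-H_j+O(\eps)\},
\end{align*}
with error bounds independent of $M$. Also $d_j\le d_{j-1}+1$. If $d_{j-1}>0$, then $d_j\ge d_{j-1}+1/8$ by Lemma~\ref{le:guard}(iii).

If $\MM$ does not halt, then $\Xh=0$ and $d_j\le-1$, so $D$ and $H$ remain zero. This proves (ii). If $\MM$ halts, then $J<\infty$, since otherwise $d_j$, $D_j$, and $H_j$ would tend to infinity. The definition of $J$ gives $D_{J-1}\ge1/2$ and $D_{J-2}\le2$. The first inequality shows that some $d_j$ with $j<J$ is positive. Hence $d_J>d_{J-1}>0$ and $D_{J-1}\le Md_{J-1}+1$, and $\MM$ halts within $J$ steps by Lemma~\ref{le:guard}(i). The second inequality gives $Md_{J-2}\le3$, so $D_{J-1}\le M+4$. For large $M$ we obtain $H_J\le M/50$ and
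\[
D_J-D_{J-1}\ge M/8-M/50-2\ge M/10 .
\]

The increment of a node is at most the positive part of the change in its target since its previous update. The ordinary forms do not involve $D$ or $M$, and they decrease with $H$. Thus the ordinary increments in sweep $J+1$ are bounded independently of $M$. Since $H_J$ equals its target, it follows that $H_{J+1}-H_J\ge M/1000-C$, with $C$ independent of $M$. For large $M$, induction over the updates now shows that every ordinary target in sweeps $J+2$ and $J+3$ lies below its value in sweep $J+1$. This proves (iii).

Fix such an $M$. The estimates above bound all increments through sweep $J+3$ by a constant $\Delta$. The first three nodes start at $T_0-1$ or higher and gain at least $1/2$ per sweep through sweep $J$. The total gains at most $N\Delta$ per sweep. This yields $\rho$ and proves (i). \qed
\end{proof}

We now assign each node a time within a period of length $2\pi$. If all differences between these times are distinct, a single periodic function can store the whole matrix $K$.

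\begin{lemma}\thmtitle{Encoding of the network in a periodic kernel}\label{le:kernel}
There are Pythagorean angles $t_1<\dots<t_N$, constants $C_0,C_1\ge1$ and $h>0$ with $64C_0h^2\le1$, and rational trigonometric polynomials $k$, $\beta$, $\ko$ with the following properties. The intervals $[t_i-h,t_i+h]$ are disjoint and lie in $(0,2\pi)$, and
\begin{gather}
-C_0\delta^4\le k(t_i-t_j+\delta)-K_{ij}-\delta^2\le C_1\delta^4
\qquad(|\delta|\le1),\label{eq:local}\\
|\beta(t_i+\delta)+b_i|\le\eps/16\qquad(|\delta|\le h).\label{eq:bias}
\end{gather}
Moreover, for $P\in\PP_\rho$ and $\Sigma=\sum_jP_j$,
\begin{enumerate}
\item $\sum_jP_jk(t-t_j)\ge\Sigma$ if $t$ is at distance at least $h$ from every $t_i$ modulo $2\pi$;
\item $\sum_jP_j\ko(-t_j)=T-20\Xh$;
\item $\sum_jP_j\ko(t-t_j)\ge\rho\Sigma/2$ for all $t$ if $\Xh=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $t_j=10^jt_0$, where $t_0>0$ is Pythagorean and $3t_N<2\pi$. By uniqueness of decimal expansions, a sum of at most three of $t_1,\dots,t_N$ determines its terms, even modulo $2\pi$. In particular, the differences $t_i-t_j$ with $i\ne j$ are distinct and nonzero modulo $2\pi$. Since also $K_{ii}=1$ for all $i$, interpolation gives $k_0$ and $\beta$ with
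\[
|k_0(t_i-t_j+\delta)-K_{ij}-\delta^2|\le C_0\delta^4\quad(|\delta|\le1),
\qquad\beta(t_i)=-b_i .
\]
Fix $h$ small enough for~\eqref{eq:bias} and the other stated conditions. For a positive integer $w$, let
\[
k=k_0+wk_1,\qquad k_1(t)=\prod_{i,j}\big(1-\cos(t-t_i+t_j)\big)^2 .
\]
Then~\eqref{eq:local} holds, and only $C_1$ depends on $w$.

We claim that the functions $k_1(t-t_j)$, $j=1,2,3$, have no common zero other than $t_1,\dots,t_N$ modulo $2\pi$. Any other common zero would satisfy $t\equiv t_j+t_{i_j}-t_{l_j}$ with $l_j\ne j$, for $j=1,2,3$. Then $t_1+t_{i_1}+t_{l_j}\equiv t_j+t_{i_j}+t_{l_1}$. This forces $i_1=j$ for both $j=2$ and $j=3$, which is impossible. Hence the sum of the three functions has a positive minimum on the set in (i). Since $P_1,P_2,P_3\ge\rho\Sigma$ and $k_0$ is bounded, (i) holds for large $w$.

Finally, choose $k_2$ by interpolation so that $\sum_jP_jk_2(-t_j)=T-20\Xh$ for all $P$. Let $\ko=k_2+w'k_3$, where $k_3(t)=\prod_j(1-\cos(t+t_j))$. Then (ii) holds. Since $T\ge\rho\Sigma$ and $k_3\ge0$, property (iii) holds for $t$ in a neighborhood of $0$ that is independent of $P$ and $w'\ge0$. The only common zero of $k_3(t-t_1)$ and $k_3(t-t_2)$ modulo $2\pi$ is $0$. A large integer $w'$ therefore gives (iii) everywhere. \qed
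\end{proof}

The next result realizes these kernels by a quadratic program. The matrix of~\eqref{eq:pd} has a symmetry and has no damping in the multipliers. We supply that damping through auxiliary variables $v$, whose effect on the first multiplier is small. Write
\[
\varphi=[(Ax)_1]^+_{\lambda_1}-(Ax)_1 .
\]
Then $\varphi\ge0$ and $\lambda_1\varphi=0$, and $\varphi>0$ exactly when the first projection is active.

\begin{lemma}\thmtitle{Realization by a quadratic program}\label{le:real}
For every $\kappa_0\in(0,1)$, there are a program~\eqref{eq:qp} with rational data, $x_*=0$, and $\lambda_*=(0,1,\dots,1)$, an integer $c>0$, a number $\kappa\in(0,\kappa_0)$, and an invertible rational matrix $\TT$ with the following property. For any $\sigma>0$ and any solution with $\norm{z(0)-z_*}<1$, the functions
\[
(u,v)=\sigma e^{ct}\,\TT(z-z_*),\qquad F(t)=\sigma\int_0^te^{cs}\varphi(s)\,ds
\]
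satisfy
\begin{equation}\label{eq:scaled}
\begin{gathered}
\dot u=\Omega u+e_1\dot F,\qquad\dot v=-\Phi v+e_1\dot F,\\
y:=u_1-\kappa v_1\ge0,\qquad\dot F\ge0,\qquad y\dot F=0 .
\end{gathered}
\end{equation}
Here $y$ is a positive multiple of $e^{ct}\lambda_1$, the matrix $\Phi$ is symmetric with $\Phi\succeq I$, and the entries of $e^{t\Omega}$ are rational trigonometric polynomials. Moreover, there are rational vectors $u_\beta,p,p',a$ such that
\[
e_1^\top e^{t\Omega}e_1=k(t),\qquad e_1^\top e^{t\Omega}u_\beta=\beta(t),\qquad p^\top e^{t\Omega}e_1=\ko(t),
\]
and $p^\top u-p'^\top v$ is a negative multiple of $e^{ct}a^\top x$.
\end{lemma}

\begin{proof}
Let $d$ bound the degrees of $k$, $\beta$, and $\ko$. Write $k(t)=\operatorname{Re}\sum_{l=0}^dc_le^{\mathrm ilt}$ with $c_l\in\Q[\mathrm i]$, and put $m=2(d+1)$. Equip $\mathbb C^m$ with the real bilinear form $\langle w,w'\rangle=\operatorname{Re}\sum_jw_jw_j'$. Let $\Omega$ be diagonal, with each of the entries $\mathrm il$ occurring twice. It is self-adjoint for this form. Let $w$ have entries $(c_l+1)/2$ and $\mathrm i(c_l-1)/2$ in the two positions for $l$. Their squares sum to $c_l$, so
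\[
\langle w,e^{t\Omega}w\rangle=k(t),\qquad\langle w,w\rangle=k(0)=1 .
\]
The two entries never vanish together. Hence every rational trigonometric polynomial of degree at most $d$ equals $\langle w,e^{t\Omega}w'\rangle=\langle w',e^{t\Omega}w\rangle$ for some $w'\in\Q[\mathrm i]^m$.

In terms of real and imaginary parts $(\eta,\xi)$, the quadratic form is $\norm\eta^2-\norm\xi^2$. Its values at $w-e_1$ and $w+e_1$ sum to $4$, so one of them is nonzero. Reflection along that vector, followed if necessary by a change of sign, is a rational isometry that takes $w$ to $e_1$. After this change of coordinates we have the three stated identities, and self-adjointness gives
\[
\Omega=\begin{bmatrix}\Omega_1&B\\-B^\top&\Omega_2\end{bmatrix},
\qquad\Omega_1=\Omega_1^\top,\quad\Omega_2=\Omega_2^\top .
\]

Choose rational $\alpha,\gamma>0$ with $\alpha^2-\gamma^2=1$ and $\kappa:=\gamma^2/\alpha^2<\kappa_0$. Put $Q_i=cI-\Omega_i$ and $\Phi=\kappa^{-1}Q_1-cI$, and define
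\[
Q=\begin{bmatrix}Q_2&\gamma B^\top\\\gamma B&(1+\kappa^{-1})Q_1\end{bmatrix},
\qquad
A=\begin{bmatrix}\alpha B&\dfrac\alpha\gamma Q_1\end{bmatrix},
\qquad q=A^\top\lambda_* .
\]
For large $c$, we have $Q\succ0$ and $\Phi\succeq I$, and $A$ has full row rank. The point $(0,\lambda_*)$ satisfies the KKT conditions.

Since $\norm{z(t)-z_*}<1$, the multipliers $\lambda_2,\dots,\lambda_m$ stay positive. Thus
\[
\dot x=-Qx-A^\top(\lambda-\lambda_*),\qquad\dot\lambda=Ax+e_1\varphi .
\]
Make the invertible substitution $x=(\xi,\chi)$, $\chi=\alpha\zeta-\gamma\eta$, $\lambda-\lambda_*=\alpha\eta-\gamma\zeta$. Using $\alpha^2-\gamma^2=1$, the equations become
\[
\dot\eta=-Q_1\eta+B\xi+\alpha e_1\varphi,\qquad
\dot\xi=-B^\top\eta-Q_2\xi,\qquad
\dot\zeta=-\kappa^{-1}Q_1\zeta+\gamma e_1\varphi .
\]
Set $u=\sigma e^{ct}(\eta,\xi)/\alpha$ and $v=\sigma e^{ct}\zeta/\gamma$. This gives~\eqref{eq:scaled} with $y=\sigma e^{ct}\lambda_1/\alpha^2$. Finally, split $p=(p',p'')$ according to $(\eta,\xi)$ and define $a$ by $a^\top x=p'^\top\chi/\gamma-p''^\top\xi$. Then $\sigma e^{ct}a^\top x=-\alpha(p^\top u-p'^\top v)$. \qed
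\end{proof}

We fix the program given by Lemma~\ref{le:real} for $\kappa_0=\eps/(16(3+6N\Delta))$. The \emph{window} of node $i$ in sweep $j\ge1$ is the time interval $2\pi(j-1)+[t_i-h,t_i+h]$. Given $P^0$ and a solution of~\eqref{eq:scaled}, let $P_i(t)$ be $P_i^0$ plus the growth of $F$, up to time $t$, in the windows of node $i$. Put $\Sigma(t)=\sum_iP_i(t)$ and $\Sigma_0=\Sigma(0)$. As before, $J$ is the first sweep in which $H$ increases.

\begin{lemma}\thmtitle{The contacts execute the network}\label{le:contact}
There are constants $r,L,C>0$, independent of $\omega$, with the following property. Let $P^0$ be given by Lemma~\ref{le:ratchet}, with $\Sigma_0\ge L$, and let a solution of~\eqref{eq:scaled} start within distance $r$ of
\begin{equation}\label{eq:center}
(u^0,v^0)=\Big(u_\beta+\sum_jP_j^0e^{-t_j\Omega}e_1,\;e_1\Big).
\end{equation}
Then, up to time $2\pi(J+3)$, the function $y$ is positive outside the interiors of the windows, the values of $P$ at the ends of successive windows form an $\eps$-run, and
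\begin{equation}\label{eq:coarse}
\Big\|u(t)-\sum_jP_j(t)e^{(t-t_j)\Omega}e_1\Big\|+\norm{v(t)}\le C\,\frac{\Sigma(t)}{\sqrt{\Sigma_0}} .
\end{equation}
In addition, for every $t\ge2\pi$,
\begin{equation}\label{eq:period}
y(t)>\int_{t-2\pi}^t\big(k(t-s)-\kappa\big)\,dF(s).
\end{equation}
\end{lemma}

\begin{proof}
Take $r\le1$ so small that $\norm{e^{t\Omega}(u(0)-u^0)}\le\kappa$ for all $t$. Variation of constants gives
\begin{equation}\label{eq:voc}
\Big|y(t)-\beta(t)-\sum_jP_j^0k(t-t_j)-\int_0^tk(t-s)\,dF(s)\Big|\le\kappa(1+\norm{v(t)})
\end{equation}
and $\norm{v(t)}\le2+\int_0^te^{s-t}dF(s)$.

We begin with~\eqref{eq:period}. Let $\Pi$ range over the spectral projections of $\Phi$ with $\Pi e_1\ne0$. Each component $v_\Pi=e_1^\top\Pi v$ satisfies $\dot v_\Pi=-c_\Pi v_\Pi+\norm{\Pi e_1}^2\dot F$ with $c_\Pi\ge1$. For small $r$ these components are positive at time $0$, hence at all times. Their sum is $v_1$, so $v_1-F$ is strictly decreasing. By periodicity, $u_1(t)-u_1(t-2\pi)=\int_{t-2\pi}^tk(t-s)\,dF(s)$. Together with $y(t-2\pi)\ge0$, this proves~\eqref{eq:period}.

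The other assertions follow from a continuation argument. For $s$ in a window, let $\delta(s)\in[-h,h]$ be its offset from the center. As long as $F$ grows only in windows, let $\nu_t$ be the measure on $[-h,h]$ consisting of a mass $\Sigma_0$ at $0$ and the image of $dF|_{[0,t]}$ under $\delta$. Its total mass is $\Sigma(t)$. Let $\bar\delta(t)$ be its mean, and put $\Gamma(t)=\int(\delta'-\bar\delta(t))^2\,d\nu_t(\delta')$. Almost everywhere in the windows,
\begin{equation}\label{eq:moments}
\frac{d\bar\delta}{dt}=\frac{\delta-\bar\delta}{\Sigma}\,\dot F,
\qquad\dot\Gamma=(\delta-\bar\delta)^2\dot F .
\end{equation}
Call $t_*$ \emph{good} if the following hold on $[0,t_*)$:
\begin{itemize}
\item[(a)] every zero of $y$ lies in a window and satisfies $\Sigma\,(\delta-\bar\delta)^2\le4\Delta$;
\item[(b)] $F$ grows by at most $2\Delta$ in each window.
\end{itemize}
The time $0$ is good, and so is any supremum of good times. We show that a finite good time $t_*\le2\pi(J+3)$ can be increased, and obtain the assertions on $[0,t_*]$ along the way. Below, $t\le t_*$, and constants do not depend on $\omega$, $\Sigma_0$, or $t$.

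\emph{Concentration of the contacts.} For $s\le t$, property (a) and~\eqref{eq:moments} give
\[
|\bar\delta(t)-\bar\delta(s)|\le\int_{\Sigma(s)}^\infty2\sqrt\Delta\;\Sigma^{-3/2}\,d\Sigma=4\sqrt{\Delta/\Sigma(s)} .
\]
If $s<t$ is a zero of $y$, it follows that $|\delta(s)-\bar\delta(t)|\le6\sqrt{\Delta/\Sigma(s)}$ and $|\delta(s)|\le6\sqrt{\Delta/\Sigma_0}$. Hence
\begin{equation}\label{eq:fourth}
\int(\delta'-\bar\delta(t))^4\,d\nu_t(\delta')
\le\frac{4^4\Delta^2}{\Sigma_0}+6^4\Delta^2\int_{\Sigma_0}^\infty\frac{d\Sigma}{\Sigma^2}
=O(1/\Sigma_0).
\end{equation}
The second moment $\Gamma$ need not stay bounded, but it changes by at most $8\Delta^2/\Sigma_0$ in each window. Property (b) gives $\norm v\le2+6N\Delta$, so the right-hand side of~\eqref{eq:voc} is at most $\eps/16$. The bound on $|\delta(s)|$ and the Lipschitz continuity of $s\mapsto e^{s\Omega}$ give~\eqref{eq:coarse}.

\emph{Effect of one window.} Consider a window of node $i$. Let $P_i^-$ and $\Gamma^-$ be the values at its start. The number $\tau=\phi_i(P)-\Gamma^-$ is constant in the window, because $\phi_i$ does not involve $P_i$. Insert~\eqref{eq:local} and~\eqref{eq:bias} into~\eqref{eq:voc}, and use
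\begin{gather*}
\int(\delta-\delta')^2\,d\nu_t(\delta')=\Sigma\,(\delta-\bar\delta)^2+\Gamma,\\
(\delta-\delta')^4\le8(\delta-\bar\delta)^4+8(\delta'-\bar\delta)^4 .
\end{gather*}
We have $8C_0(\delta-\bar\delta)^2\le32C_0h^2\le1/2$. In view of~\eqref{eq:fourth}, for large $L$ we obtain
\begin{align}
y&\ge P_i-\tau+\tfrac12\Sigma\,(\delta-\bar\delta)^2-\eps/4&&\text{throughout the window},\label{eq:lower}\\
y&\le P_i-\tau+\eps/4&&\text{whenever }\delta=\bar\delta.\label{eq:upper}
\end{align}

Suppose that the window ends by time $t_*$, and let $P_i^+$ be the final value. The offset $\delta$ crosses $\bar\delta$ in the window, so~\eqref{eq:upper} and $y\ge0$ give $P_i^+\ge\tau-\eps/4$. If $P_i^+>P_i^-$, then~\eqref{eq:lower}, applied at the last zero of $y$ in the window, gives $P_i^+\le\tau+\eps/4$. In either case,
\[
P_i^+=\max\{P_i^-,\;\phi_i(P)+\mu\}\quad\text{for some $\mu$ with }|\mu+\Gamma^-|\le\eps/4 .
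\]
For large $L$, the values of $\Gamma^-$ in consecutive windows differ by at most $\eps/2$. The first value is zero. Thus the completed windows form a finite $\eps$-run. Any finite $\eps$-run extends to an infinite one, so Lemma~\ref{le:ratchet}(i) applies. Outside the interiors of the windows we therefore have $P\in\PP_\rho$, and Lemma~\ref{le:kernel}(i) with~\eqref{eq:coarse} gives $y\ge\Sigma/2$ for large $L$.

\emph{Continuation.} If $y(t_*)>0$, then $F$ is constant near $t_*$, and slightly larger times are good. Otherwise $t_*$ is interior to a window, say of node $i$. The choice $\mu=-\Gamma^-+\eps/4$ is an admissible continuation of the run. Lemma~\ref{le:ratchet}(i) thus gives $\tau+\eps/4-P_i^-\le\Delta$. By~\eqref{eq:lower},
\[
P_i-P_i^-+\tfrac12\Sigma\,(\delta-\bar\delta)^2\le\Delta\qquad\text{at time }t_* .
\]
The bounds in (a) and (b) are therefore strict at $t_*$. By continuity, slightly larger times are good. \qed
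\end{proof}

We can now prove the main result.

\begin{theorem}\thmtitle{The primal-dual dynamics is Turing complete}\label{th:main}
For every counter machine $\MM$, there are a program~\eqref{eq:qp} with integer data, an integer vector $a$, an integer $c>0$, and a computable map from inputs $\omega$ to rational open balls $\mathcal B_\omega\subset\R^n\times\R^m_{>0}$ with the following properties. Every solution of~\eqref{eq:pd} that starts in $\mathcal B_\omega$ visits only the modes $\emptyset$ and $\{1\}$. Moreover,
\begin{enumerate}
\item if $\MM$ halts on $\omega$, then the mode is eventually constant, $a^\top x(t)>0$ for some $t$, and $\norm{z(t)-z_*}=O(e^{-ct})$;
\item if $\MM$ does not halt on $\omega$, then both modes occur at arbitrarily large times, $a^\top x(t)<0$ for all $t$, and $\norm{z(t)-z_*}=\Theta(te^{-ct})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the program fixed above. Given $\omega$, compute $P^0$ from Lemma~\ref{le:ratchet}, with $L$ a sufficiently large constant. The point~\eqref{eq:center} is rational because the $t_j$ are Pythagorean. By Lemma~\ref{le:kernel}(i) at $t=0$, we have $u_1-\kappa v_1>0$ on the ball of radius $r$ around it. Choose an integer $\sigma$ so large that the image of this ball under $(u,v)\mapsto z_*+\sigma^{-1}\TT^{-1}(u,v)$ lies within distance $1/2$ of $z_*$. All multipliers are positive on the image. Let $\mathcal B_\omega$ be a rational ball inside it with the same center. It is computable from $\omega$, since the constants involved are fixed. Lemmas~\ref{le:real} and~\ref{le:contact} apply to every solution from $\mathcal B_\omega$, and only $\lambda_1$ can vanish.

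Suppose that $\MM$ does not halt. By Lemmas~\ref{le:ratchet} and~\ref{le:contact}, we have $J=\infty$ and $\Xh\equiv0$. The node $T$ increases in every sweep, so the mode $\{1\}$ occurs in every period. Between windows $y>0$, and the mode is $\emptyset$. We have $P(t)\in\PP_\rho$ between windows, and also within them because $\PP_\rho$ is convex. For large $L$, Lemma~\ref{le:kernel}(iii) and~\eqref{eq:coarse} give
\[
p^\top u(t)-p'^\top v(t)\ge\rho\,\Sigma(t)/4\qquad(t\ge0).
\]
Thus $a^\top x(t)<0$ for all $t$. This inequality and~\eqref{eq:coarse} also show that $\norm{(u,v)}=\Theta(\Sigma)$. Since $\Sigma$ gains between $1/2$ and $N\Delta$ per period, $\norm{z(t)-z_*}=\Theta(te^{-ct})$.

Suppose now that $\MM$ halts. Then $J<\infty$, since otherwise the windows would form an infinite $\eps$-run contradicting Lemma~\ref{le:ratchet}(iii). At time $2\pi J$ we have $T-20\Xh<-T\le-\rho\Sigma$. Lemma~\ref{le:kernel}(ii) and~\eqref{eq:coarse} give $a^\top x(2\pi J)>0$.

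It remains to show that the contacts cease. In sweeps $J+2$ and $J+3$, the function $F$ can grow only in the windows of $H$ and $D$. By~\eqref{eq:local}, $k(t_i-t_j+\delta)\ge1>\kappa$ whenever $K_{ij}=1$ and $|\delta|\le2h$. Since $K_{N,N}=K_{N,N-1}=1$, inequality~\eqref{eq:period} gives $y>0$ in the windows of $D$ in both sweeps. Given this, the same inequality gives $y>0$ in the window of $H$ in sweep $J+3$. Hence $F$ is constant during the whole period of sweep $J+3$. If this interval of constancy had a finite right endpoint, $y$ would vanish there, contrary to~\eqref{eq:period}. Therefore $F$ is constant and $y>0$ for all $t\ge2\pi(J+3)$. From then on the mode is $\emptyset$, $u$ is periodic, and $v$ decays, so $\norm{z(t)-z_*}=O(e^{-ct})$.

Finally, multiply $Q$, $A$, $q$, $a$, and $c$ by a common denominator. This makes the data integral and only rescales time. \qed
\end{proof}

\begin{corollary}\thmtitle{Undecidability for a fixed quadratic program}\label{co:main}
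There are a program~\eqref{eq:qp}, a vector $a$, and a number $c$, all with integer data, for which the following hold.
\begin{enumerate}
\item Each of (Q1), (Q2), and (Q3) is undecidable for rational initial conditions. This remains true if one is also given a ball around the initial condition on which the answer is constant.
\item No computable function of the rational initial condition bounds the time of the last switch for all solutions that stop switching.
\item The set of rational initial conditions for which $a^\top x(t)\le0$ for all $t$ is not recursively enumerable.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to a universal machine. Statements (i) and (iii) are immediate. If the machine halts, it does so within $J$ steps, and the solution switches in sweep $J$. A computable bound as in (ii) would thus bound the running time on all halting inputs, and would decide halting. \qed
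\end{proof}

\begin{remark}\thmtitle{Constraint violation and safety certificates}
{\rm The inequality in (Q2) can be made one of the constraints. Add a variable $x_0$, the term $-x_0^2/2$ to the objective, and the constraint $a^\top x+x_0\le0$ with multiplier $\lambda_0$. The constraints remain linearly independent. Starting from $x_0=\lambda_0=0$, both new variables stay at zero until the new constraint is violated. It is therefore undecidable whether the dynamics ever violates a given constraint of its own program. By Corollary~\ref{co:main}(iii), any sound family of finite, algorithmically checkable certificates, such as semialgebraic barrier functions with rational coefficients, fails to certify some safe initial condition.}\hfill$\bullet$
\end{remark}

\begin{remark}\thmtitle{Role of strict complementarity}
{\rm In the program of Theorem~\ref{th:main}, exactly one active constraint has a zero optimal multiplier. For (Q1), this is the least possible degeneracy. Under strict complementarity, each multiplier either converges to a positive limit, or its constraint converges to a negative value and drives it to zero in finite time. The mode is then eventually constant. Accordingly, our construction is robust to changes in the initial condition, but not to changes in the data.}\hfill$\bullet$
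\end{remark}

\begin{remark}\thmtitle{Passive systems with one complementarity pair}
{\rm Near $z_*$, the dynamics is a linear system with input $\varphi$ and output $\lambda_1$, closed by the relation $\varphi\ge0$, $\lambda_1\ge0$, $\varphi\lambda_1=0$ of an ideal diode. The linear system is passive, with storage function $\frac12\norm{z-z_*}^2$. Corollary~\ref{co:main} therefore also applies to passive linear complementarity systems with a single complementarity pair, and to linear projected dynamical systems on a half-space.}\hfill$\bullet$
\end{remark}

\section{Conclusions}\label{sec:concl}

We have shown that the hybrid automaton of the primal-dual dynamics can simulate any counter machine, using two modes of a strongly concave quadratic program. Although all solutions converge to a known point, no algorithm decides whether a given one stops switching, respects a constraint, or attains a prescribed rate. The mechanism is the grazing that makes the automaton discontinuous. Our program has large dimension, and we do not know the least dimension in which undecidability occurs. We also do not know whether it occurs for projected gradient flows, where the oscillation used here is unavailable, or how hard (Q2) is under strict complementarity.

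\end{document}
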